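# On the Number of Atoms in Entropic Multilevel Wasserstein Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel Wasserstein means algorithm represents each global cluster by an entropic barycenter of local measures, and caps its number of atoms at a constant independent of the number of groups. We determine when such a cap preserves exact optimality. The cost is the squared Euclidean distance, regularized by $\tau$ times the relative entropy with respect to the product of the marginals, and each input measure has support of diameter at most $D$. On the real line, $L$ atoms always suffice if and only if $D^2/\tau\le 2(1+\frac12+\dots+\frac1L)$. The worst case is thus exponential in $D^2/\tau$, although it is at most linear for a single empirical measure. In every dimension $d\ge2$, some cap suffices if and only if $D^2/\tau\le3$. Up to this threshold an absolute constant suffices, while beyond it $m$ measures with three atoms each can force $2m+1$ atoms. On the line, we also find the exact worst case when the local and global measures are optimized jointly.

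## 1 Introduction

Many data sets consist of groups, such as documents made of words or images made of regions, and call for clustering both within and across the groups. The multilevel Wasserstein means (MWM) method of Ho et al. (2017) and Huynh et al. (2019) does this with a single objective. Each group is summarized by a discrete local measure, and each cluster of groups by a global measure, which is a barycenter of its local measures.

The size of the global measures governs the cost of the method. By Anderes et al. (2016), $m$ measures with $s_1,\dots,s_m$ atoms have an unregularized barycenter with at most $\sum_j s_j-m+1$ atoms. Huynh et al. (2019, Section 3.1.2) adopt this bound for the *entropic* barycenters that their algorithm computes. Since it grows with $m$, their implementation replaces it by a constant cap, such as $L=10$, at a fixed regularization $\tau=10$. We ask how far the bound can be improved under regularization, and in particular *when a cap independent of the number of groups loses nothing*.

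The closest earlier work concerns one input measure. The entropic barycenter of a single empirical measure is the nonparametric maximum likelihood estimator for a Gaussian location mixture (Rigollet and Weed, 2018). Its sparsity was studied by Lindsay (1983), and its successive splittings as $\tau$ decreases by Rose (1994). On the line, Polyanskiy and Wu (2020) bound its number of atoms by $O(1+D^2/\tau)$, where $D$ is the range of the data.

In higher dimensions this estimator is finitely supported (Améndola and Rodriguez, 2026) and is sparse for random samples (Han et al., 2026). However, it need not be unique, as data on an equilateral triangle show (Soloff et al., 2021), and its support size is unbounded over bounded data sets (Polyanskiy and Sellke, 2025). For several inputs, entropic barycenters are known to shrink, and they may collapse to a point (Janati et al., 2020; Chizat, 2023). Beyond this collapse, we know of no earlier bound on their number of atoms that is uniform in the number of inputs.

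With $\beta=D^2/\tau$, our contributions are: *(i)* the exact maximal number of atoms of an entropic barycenter on the line, which is $e^{\beta/2-\gamma}+O(1)$ with $\gamma$ Euler's constant; *(ii)* the corresponding exact number for the joint entropic MWM problem on the line; *(iii)* a bound by an absolute constant, in all dimensions, when $\beta\le3$; and *(iv)* planar examples showing that, for every $\beta>3$, the bound $\sum_j s_j-m+1$ cannot be lowered even by one for three-atom inputs. These results concern exact minimizers. We do not estimate the loss caused by a cap that is too small.

Section 2 gives the definitions and an optimality condition. Section 3 treats the line, Section 4 treats higher dimensions, and Section 5 concludes. The proofs are in the appendices.

## 2 Background

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment, and let $\mathcal O_k$ consist of those with at most $k$ support points. The diameter of a measure is that of its support. "At most $L$ atoms" always means that the whole support has at most $L$ points. We write $|\mu|$ for total mass, $h_N=\sum_{i=1}^N1/i$, and $\sigma(u)=1/(1+e^{-u})$.

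**Entropic Wasserstein distance:** As in equation (1) of Huynh et al. (2019), for $\tau>0$ let
$$\hat W_2^2(G,G')=\inf_{\pi\in\Pi(G,G')}\int\|x-y\|^2\,d\pi+\tau\,\mathrm{KL}(\pi\,|\,G\otimes G'),$$
where $\Pi(G,G')$ is the set of couplings.

**Entropic barycenter:** Given compactly supported $Q_1,\dots,Q_m$ and positive weights $w_j$ summing to one, a *barycenter* is a minimizer of $\sum_jw_j\hat W_2^2(H,Q_j)$ over $H\in\mathcal P_2$. Our diameter bounds apply to each $Q_j$ separately, so the inputs may lie far apart.

**Entropic MWM:** Given the empirical measures $P^1,\dots,P^m$ of $m$ groups and $\lambda>0$, the problem is
$$\min_{G_j\in\mathcal O_{k_j},\ H_1,\dots,H_M\in\mathcal P_2}\ \sum_{j=1}^m\Big[\hat W_2^2(G_j,P^j)+\frac\lambda m\min_{i\le M}\hat W_2^2(G_j,H_i)\Big].\tag{1}$$
Each group is assigned to an index attaining the inner minimum. We call $H_i$ *active* if some group is assigned to it. At a minimizer, an active $H_i$ is an equally weighted barycenter of its local measures.

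**Optimality condition:** Rescaling space leaves $\beta=D^2/\tau$ unchanged. In the next lemma and in all proofs we therefore take $\tau=2$, so that $D^2=2\beta$. For a compactly supported probability measure $\nu$, define
$$\Lambda_\nu(x)=\log\int e^{\langle x,y\rangle}d\nu(y),\qquad d\nu^x(y)=e^{\langle x,y\rangle-\Lambda_\nu(x)}d\nu(y).$$
The tilted measure $\nu^x$ has mean $\nabla\Lambda_\nu(x)$ and covariance $\nabla^2\Lambda_\nu(x)$. With $\nu_1,\dots,\nu_m$ we associate the potential
$$\Psi(x)=\sum_jw_j\Lambda_{\nu_j}(x)-\tfrac12\|x\|^2.\tag{2}$$
The following is a form of the standard duality for this problem.

**Lemma 2.1.** *A probability measure $H$ is a barycenter if and only if there are probability measures $\nu_j$, with the same supports as the $Q_j$, such that*
$$\operatorname{supp}H\subseteq\arg\max\Psi\qquad\text{and}\qquad Q_j=\int\nu_j^x\,dH(x)\quad\text{for all }j.\tag{3}$$
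*In that case every barycenter satisfies (3) with the same $\nu_j$.*

If $Q_j$ has $s_j$ atoms, then (3) and the total mass impose $\sum_js_j-m+1$ linear conditions on a measure on $\arg\max\Psi$. By Carathéodory's theorem, some barycenter has at most that many atoms. So the bound of Anderes et al. does remain valid under regularization.

## 3 Global measures on the real line

For $\beta\ge0$, define
$$L^*(\beta)=\min\{L\ge1:\ 2h_L\ge\beta\}.$$
Since $h_L=\log L+\gamma+O(1/L)$, we have $L^*(\beta)=e^{\beta/2-\gamma}+O(1)$.

### 3.1 The barycenter update

**Theorem 3.1.** *Let $d=1$, $D>0$ and $\beta=D^2/\tau$.*

*(i) Every barycenter of any number of measures of diameter at most $D$, with any weights, has at most $L^*(\beta)$ atoms.*

*(ii) There are finitely many measures, supported on the same two points at distance less than $D$, whose equally weighted barycenter is unique and has exactly $L^*(\beta)$ atoms.*

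**High level idea:** The mean of a tilted measure of bounded diameter is a positive mixture of logistic functions, whatever the measure. Averaging over groups preserves this form. Counting critical points of $\Psi$ therefore amounts to counting intersections of a line with a logistic mixture of given mass. We solve that problem exactly.

**Theorem 3.2.** *Let $N\ge1$ and $a\in\mathbb R$, let $\mu$ be a finite positive measure on $\mathbb R$, and put*
$$g(u)=u-a-\int\sigma(u-b)\,d\mu(b).\tag{4}$$
*If $g$ has at least $2N+1$ real zeros counted with multiplicity, then $|\mu|\ge4h_N$. The inequality is strict if $g$ also has two distinct real zeros. Equality is attained by a measure with $N$ atoms.*

The proof shows that the mass can be reduced as long as two zeros are distinct. Once all zeros coincide, we face a moment problem of classical type (Karlin and Studden, 1966), which Gauss–Legendre quadrature solves. Both theorems are proved in Appendix B.

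**Example 1.** A second, third and fourth atom become possible exactly when $\beta$ exceeds $2$, $3$ and $11/3$. With $\tau=10$, the cap $L=10$ is lossless for all families of local measures on the line of diameter at most $D$ if and only if $D\le\sqrt{20h_{10}}\approx7.65$.

**Example 2.** The mean-field equation of the random-field Ising model is $x=\mathbb E\tanh((x+\xi)/T)$, where $\xi$ is the field. With $u=2x/T$ it has the form $g(u)=0$, with $|\mu|=4/T$. Whatever the law of $\xi$, it can therefore have $2N+1$ distinct solutions only if $T<1/h_N$. The extremal measures for $N=2$ and $N=3$ are known in physics: they give the tricritical point of Aharony (1978) and the fourth-order point of Kaufman et al. (1986).

### 3.2 Joint optimization of local and global measures

In (1), regularization also shrinks the local measures. Let $\kappa=\kappa(\beta)$ be the largest solution in $[0,1]$ of $\kappa=\tanh(\beta\kappa/2)$.

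**Theorem 3.3.** *Let $\lambda>0$, $D>0$ and $\beta=D^2/\tau$.*

*(i) Suppose every $P^j$ has diameter at most $D$. In any dimension, every local measure of a minimizer of (1) has diameter at most $\kappa D$. If $d=1$, every active global measure has at most $L^*(\kappa^2\beta)$ atoms.*

*(ii) Let $d=1$, $M=1$ and $k_j=k\ge2$. There is a data set, with each group of diameter at most $D$, for which the global measure of every minimizer has exactly $L^*(\kappa^2\beta)$ atoms.*

The proof is in Appendix B. Since $1-\kappa=O(e^{-\beta})$, this worst case is again $e^{\beta/2-\gamma}+O(1)$. It does not depend on $\lambda$.

## 4 Extension to higher dimensions

For $d\ge2$, the worst-case number of atoms jumps from a constant to infinity.

**Theorem 4.1.** *Let $d\ge2$ and $\beta=D^2/\tau$.*

*(i) There is an absolute constant $K$ such that, if $\beta\le3$, every barycenter of any number of measures of diameter at most $D$, with any weights, has at most $K$ atoms.*

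*(ii) If $\beta>3$, then for every $m\ge2$ there are $m$ measures, each with three atoms and diameter at most $D$, all of whose equally weighted barycenters have at least $2m+1$ atoms.*

**High level idea:** When $\beta\le3$, Jung's theorem implies that the Hessian of $\Psi$ has at most one positive eigenvalue. Unboundedly many maximizers would produce a closed curve of maximizers in a suitable limit, and Morse theory excludes such a curve. Just above the threshold, rotated equilateral triangles create a small ring of maximizers. The proof is in Appendix C.

**Remark:** (i) The constant $K$ does not depend on the dimension. It comes from a compactness argument and is not explicit. (ii) For three-atom inputs, $2m+1=\sum_js_j-m+1$, so part (ii) is best possible. (iii) With $\tau=10$ and $d\ge2$, a lossless cap for the barycenter update exists if and only if $D\le\sqrt{30}$. (iv) By Theorem 3.3(i), the bound $K$ also holds for the active global measures of minimizers of (1) whenever $\kappa^2\beta\le3$.

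## 5 Conclusion

We have determined when the barycenter update of entropic MWM admits a lossless cap that is independent of the number of groups. On the line it always does, and harmonic numbers give the best cap. In higher dimensions it does exactly when $D^2\le3\tau$. We leave open the best value of $K$, and the least number of equally weighted groups needed in Theorem 3.1(ii).

## Appendix A. Entropic barycenters

We use the following standard facts, with $\tau=2$. For the first two, see Feydy et al. (2019) and Chizat (2023, Section 2.1).

**(F1)** For compactly supported $H$ and $Q$, the optimal coupling is $H(dx)\nu^x(dy)$, where $\log(d\nu/dQ)$ is bounded. The first variation of $\hat W_2^2(\cdot,Q)$ at $H$ is $\|x\|^2-2\Lambda_\nu(x)$, up to a constant.

**(F2)** The function $\hat W_2^2$ is jointly weakly continuous on the probability measures on a fixed compact set.

**(F3)** Given a finite positive measure and finitely many integrable functions, some finitely supported positive measure gives these functions the same integrals (Richter, 1957).

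Applying a map to either coordinate of a coupling does not increase its entropy term. Projection onto the convex hull of the input supports strictly decreases the transport cost of any $H$ that has mass outside this hull. Hence barycenters exist, by (F2), and are supported in the hull.

**PROOF OF LEMMA 2.1.** If $H$ is a barycenter, take $\nu_j$ from (F1). The first variation of the objective is $-2\Psi$ up to a constant. Perturbing $H$ towards Dirac measures gives $\int\Psi\,dH=\max\Psi$, which proves (3).

Conversely, assume (3). Then $H$ has compact support, so $\log(d\nu_j/dQ_j)$ is bounded. Let $H'$ be compactly supported, and let $H'(dx)\pi_{j,x}(dy)$ be couplings of $H'$ with $Q_j$. Substituting the definition of $\nu_j^x$ shows that their weighted entropic cost is
$$C-2\int\Psi\,dH'+2\sum_jw_j\int\mathrm{KL}(\pi_{j,x}\,|\,\nu_j^x)\,dH'(x),$$
where $C=\sum_jw_j\int(\|y\|^2+2\log\frac{d\nu_j}{dQ_j})\,dQ_j$. This is at least $C-2\max\Psi$. Equality holds exactly when $H'$ is supported on $\arg\max\Psi$ and $\pi_{j,x}=\nu_j^x$ for $H'$-almost every $x$. Since $H$ attains equality, both remaining claims follow. ∎

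**Lemma A.1.** *If $\nu$ is a probability measure on $\mathbb R$ of diameter at most $R$, where $R>0$, then*
$$\Lambda_\nu'(x)=a+R\int\sigma(Rx-b)\,d\mu(b)$$
*for some $a\in\mathbb R$ and some positive measure $\mu$ with $|\mu|\le1$.*

*Proof.* By scaling and translation, assume $R=1$ and $\operatorname{supp}\nu\subseteq[-\frac12,\frac12]$. Put $E(u)=\int e^{uy}d\nu(y)$. Its real part is positive when $|\operatorname{Im}u|<\pi$. For $u=x+iv$ with $0\le v<\pi$, symmetrization gives
$$\operatorname{Im}\big(E'(u)\overline{E(u)}\big)=\frac12\iint(y-y')\sin\big(v(y-y')\big)e^{x(y+y')}d\nu(y)d\nu(y')\ge0.$$
Thus $\varphi(z)=\frac12+(E'/E)(\log z)$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and has nonnegative imaginary part on the upper half-plane. On $(0,\infty)$ it is nondecreasing, with values in $[0,1]$.

Every nonnegative function on $(0,\infty)$ with such an extension has the form
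$$\varphi(z)=c_0+c_1z+\int_{(0,\infty)}\frac z{z+s}\,d\rho(s),\qquad c_0,c_1,\rho\ge0$$
(Schilling et al., 2012, Theorem 6.2). Letting $z\to\infty$ gives $c_1=0$ and $|\rho|\le1$. Substitute $z=e^x$ and $s=e^b$. ∎

**Lemma A.2.** *Let $\nu$ on $\mathbb R^d$ have diameter at most $R$, and let $x-x'=re$ with $r>0$ and $\|e\|=1$. Then*
$$\langle\nabla\Lambda_\nu(x)-\nabla\Lambda_\nu(x'),e\rangle\le R\tanh(Rr/4).$$

*Proof.* The case $R=0$ is trivial. Otherwise apply Lemma A.1 to the projection of $\nu^{x'}$ onto $e$, and use $\sigma(u+s)-\sigma(u)\le\tanh(s/4)$ for $s\ge0$. ∎

## Appendix B. Proofs for the real line

We first record three facts about $\mu=\sum_{i=1}^n\mu_i\delta_{b_i}$, where the $\mu_i$ are positive and the $b_i$ distinct. Write $\theta=(a,\mu_1,\dots,\mu_n,b_1,\dots,b_n)$, $z=e^u$, $s_i=e^{b_i}$, and
$$F(u)=u-g(u)=a+\sum_i\frac{\mu_iz}{z+s_i}.$$

**(R1)** The function $g$ has at most $2n+1$ real zeros with multiplicity. Indeed, $g'$ is a rational function of $z$ whose numerator has degree $2n$.

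**(R2)** The $2n+1$ partial derivatives of $F$ with respect to $\theta$ form a basis of
$$\Big\{U(z)\Big/\prod_i(z+s_i)^2:\ \deg U\le2n\Big\},$$
by partial fractions. If $\dot F$ is a directional derivative, the corresponding derivative of $|\mu|$ is $\dot F(+\infty)-\dot F(-\infty)$.

**(R3)** No nontrivial linear combination of $1,\sigma(u-b_1),\dots,\sigma(u-b_n)$ has $n+1$ real zeros, since its numerator has degree at most $n$ in $z$.

**PROOF OF THEOREM 3.2.** Every function (4) is holomorphic on $|\operatorname{Im}u|<\pi$, and its real zeros lie in $[a,a+|\mu|]$. They are therefore finite in number and in multiplicity.

*Step 1: a single zero.* Suppose $g$ has a zero of order at least $2N+1$, which we translate to $0$. The conditions $g^{(r)}(0)=0$ for $1\le r\le2N$ say that
$$\int\sigma^{(r)}(-b)\,d\mu(b)=\int\sigma^{(r)}(-b)\,db.$$
Put $t=\sigma(-b)$. Since $\sigma'=\sigma(1-\sigma)$, the function $\sigma^{(r)}(-b)$ is a polynomial in $t$ of degree exactly $r+1$ that vanishes at $0$ and $1$. The conditions are thus equivalent to
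$$\int q(\sigma(-b))\,d\mu(b)=\int_0^1\frac{q(t)\,dt}{t(1-t)}\quad\text{whenever }\deg q\le2N+1,\ q(0)=q(1)=0.\tag{5}$$
Take $q(t)=1-P_N(2t-1)^2\le1$, where $P_N$ is the Legendre polynomial with $P_N(1)=1$. Then
$$|\mu|\ge2\int_{-1}^1\frac{1-P_N^2}{1-x^2}\,dx=2\int_{-1}^1\frac{1-P_N^2}{1-x}\,dx=2\int_{-1}^1\frac{1-P_N}{1-x}\,dx=4h_N.\tag{6}$$
The first equality uses evenness. The second uses the orthogonality of $P_N$ to $(1-P_N)/(1-x)$. The third follows by telescoping from the Christoffel–Darboux identity
$$\frac{P_{n-1}-P_n}{1-x}=\frac1n\sum_{k<n}(2k+1)P_k,$$
whose right side has integral $2/n$.

Now let $t_i,\omega_i$ be the nodes and weights of $N$-point Gauss–Legendre quadrature on $[0,1]$. Set $\sigma(-b_i)=t_i$ and $\mu_i=\omega_i/(t_i(1-t_i))$, and choose $a$ so that $g(0)=0$. Call this parameter $\theta_0$. The quadrature is exact up to degree $2N-1$, so (5) holds and $g$ vanishes to order $2N+1$. Since $q(t_i)=1$, equality holds in (6).

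*Step 2: distinct zeros allow a smaller mass.* Suppose $g$ has distinct real zeros $u_1,\dots,u_p$ with $p\ge2$. Let $r_l$ be their exact multiplicities and $Z=\sum_lr_l$. We construct a function (4) of smaller mass with at least $Z$ zeros.

By (F3), we may make $\mu$ finitely supported while preserving $|\mu|$ and all $g^{(r)}(u_l)$ with $r\le r_l$. If it has $n$ atoms, then $Z\le2n+1$ by (R1). Consider the map
$$\theta\longmapsto\Big(\big(g^{(r)}(u_l)\big)_{l\le p,\ 0\le r\le r_l-2},\ |\mu|\Big).$$
Its first block has $Z-p\le2n-1$ coordinates. The differential of that block is onto, by (R2) and Hermite interpolation. The direction in (R2) with numerator
$$U(z)=z^{2n-Z+p}\prod_l(z-e^{u_l})^{r_l-1}$$
lies in the kernel of that block. This $U$ is monic of degree $2n$ and vanishes at $0$, so the mass has derivative $1$ in this direction. The whole map is therefore a submersion.

It follows that there are parameters arbitrarily close to $\theta$, of smaller mass, whose function $\tilde g$ vanishes to order at least $r_l-1$ at each $u_l$. Fix a small $\delta>0$ such that $g(u)/(u-u_l)^{r_l-1}$ has opposite signs at $u_l\pm\delta$. For close enough parameters, the same holds for the analytic function $\tilde g(u)/(u-u_l)^{r_l-1}$. Hence $\tilde g$ has at least $r_l$ zeros within $\delta$ of each $u_l$, as required.

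*Step 3: compactness.* Let $B_N$ be the infimum of $|\mu|$ over all functions (4) with at least $2N+1$ real zeros. Take a minimizing sequence, translated so that $a=0$. Its zeros lie in a bounded interval. Along a subsequence, the measures converge weakly on $[-\infty,\infty]$.

Mass at $-\infty$ contributes a constant to (4), and mass at $+\infty$ contributes nothing. So the functions converge, locally uniformly on the strip, to a function (4) of mass at most $B_N$. By Hurwitz's theorem, the limit has at least $2N+1$ real zeros with multiplicity.

Thus $B_N$ is attained. By Step 2, every minimizer has only one distinct real zero. Step 1 then gives $B_N=4h_N$, and strictness follows as well. ∎

**PROOF OF THEOREM 3.1.** (i) Take $\Psi$ from Lemma 2.1. By Lemma A.1, the function $g(u)=-D\Psi'(u/D)$ has the form (4) with $|\mu|\le D^2=2\beta$. If $\Psi$ has $L\ge2$ maximizers, Rolle's theorem gives $2L-1$ distinct zeros of $g$. Theorem 3.2 then gives $\beta>2h_{L-1}$, that is, $L\le L^*(\beta)$.

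(ii) Put $N=L^*(\beta)-1$. If $N=0$, a Dirac input suffices. Otherwise $4h_N<D^2$. For $N$-atom parameters $\theta$ near $\theta_0$, let
$$\psi_\theta(u)=au+\sum_{i=1}^N\mu_i\log(1+e^{u-b_i})-\frac{u^2}2,\qquad\text{so that }\psi_\theta'=-g.$$

*Splitting the zero.* Consider the divided differences of $\psi_\theta$ of orders $1,\dots,2N+1$ along the sequence $0,0,\varepsilon,\varepsilon,\dots,N\varepsilon,N\varepsilon$. They are smooth in $(\theta,\varepsilon)$. At $\varepsilon=0$ they are nonzero multiples of $g(0),\dots,g^{(2N)}(0)$, so they vanish at $(\theta_0,0)$. Their Jacobian in $\theta$ is invertible there by (R2).

By the implicit function theorem, for small $\varepsilon>0$ they all vanish at some $\theta$ near $\theta_0$. The points $u_l=l\varepsilon$, for $0\le l\le N$, are then critical points of equal height. Rolle's theorem gives $N$ more critical points between them. By (R1) there are no others, and all are nondegenerate. Since $\psi_\theta\to-\infty$ at both ends, its global maximizers are exactly $u_0,\dots,u_N$.

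*Making the masses rational.* Under small changes of $\theta$, the $2N+1$ critical points move smoothly, and by (R1) no others appear. The Jacobian of the $N$ height differences $\psi_\theta(u_l)-\psi_\theta(u_0)$ with respect to $(b_i)$ has entries
$$-\mu_i\big[\sigma(u_l-b_i)-\sigma(u_0-b_i)\big].$$
It is invertible by (R3). We may therefore move the $\mu_i$ to nearby rationals and adjust the $b_i$ so that there are still $N+1$ global maximizers. All these changes can be made small enough that $D_0:=|\mu|^{1/2}<D$.

*The input measures.* Put $w_i=\mu_i/|\mu|$, $c=a/D_0$ and $\nu_i\propto\delta_c+e^{-b_i}\delta_{c+D_0}$. Then $D_0^2\Psi(u/D_0)=\psi_\theta(u)$ up to a constant. Let $H^*$ be uniform on the $N+1$ maximizers of $\Psi$, and set $Q_i=\int\nu_i^x\,dH^*(x)$.

By Lemma 2.1, $H^*$ is a barycenter. Every other barycenter is supported on the same points and gives the same integrals to the functions $\sigma(D_0x-b_i)$. By (R3), it equals $H^*$. Since the $w_i$ are rational, repeating the $Q_i$ gives an equally weighted family. ∎

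**PROOF OF THEOREM 3.3.** (i) Fix an active $H$ and put $\rho=\lambda/m$. Let $G_j$ have the largest diameter $R$ among the local measures assigned to $H$. Support points of $H$ are critical points of its potential (2), so Lemma A.2 shows that $H$ has diameter at most $R$. We may assume $R>0$.

The measure $G_j$ minimizes $\hat W_2^2(\cdot,P^j)+\rho\hat W_2^2(\cdot,H)$ over $\mathcal O_{k_j}$. Let $\nu$ and $\nu'$ describe its two optimal couplings, as in (F1). Each atom $x$ of $G_j$ satisfies
$$(1+\rho)x=\nabla\Lambda_\nu(x)+\rho\nabla\Lambda_{\nu'}(x).$$
Otherwise, moving that atom to the weighted conditional mean would lower the transport cost without raising the entropy terms. Applying Lemma A.2 to two atoms at distance $R$ gives
$$(1+\rho)R\le D\tanh(DR/4)+\rho R.$$
Thus $s=R/D$ satisfies $s\le\tanh(\beta s/2)$, so $R\le\kappa D$. For $d=1$, apply Theorem 3.1(i).

(ii) We may assume $L^*(\kappa^2\beta)\ge2$. By Theorem 3.1(ii) and a translation, there are measures $Q_1,\dots,Q_{m_0}$ on $\{\pm D_0/2\}$, with $0<D_0<\kappa D$, whose unique equally weighted barycenter $H^*$ has $L^*(\kappa^2\beta)$ atoms.

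By concavity, $D_0<D\tanh(DD_0/4)$. So $D_0=D_1\tanh(D_1D_0/4)$ for some $D_1\in(D_0,D)$. Let $\nu$ be uniform on $\{\pm D_1/2\}$. Its potential $\log\cosh(D_1x/2)-x^2/2$ has exactly the maximizers $\pm D_0/2$. Put $P_j^*=\int\nu^x\,dQ_j(x)$. By Lemma 2.1, $Q_j$ is the unique minimizer of $\hat W_2^2(\cdot,P_j^*)$.

Choose empirical measures $P_{j,t}\to P_j^*$ on $\{\pm D_1/2\}$. Form a data set with $t$ copies of each $P_{j,t}$, so that $m=tm_0$. By projection and (F2), minimizers of (1) exist and are supported in $[-D_1/2,D_1/2]$, where $0\le\hat W_2^2\le D^2$. If $G$ is the local measure of a copy of $P_{j,t}$ in a minimizer, comparison with $Q_j$ gives
$$\hat W_2^2(G,P_{j,t})\le\hat W_2^2(Q_j,P_{j,t})+\lambda D^2/m.$$
By compactness, (F2) and uniqueness, $G\to Q_j$ as $t\to\infty$, uniformly over copies and minimizers. Every limit point of the global measures is therefore a barycenter of the $Q_j$, and so equals $H^*$.

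The set of measures with fewer atoms than $H^*$ is weakly closed. Hence for large $t$ the global measure of every minimizer has at least $L^*(\kappa^2\beta)$ atoms, and part (i) gives equality. ∎

## Appendix C. Proofs in higher dimensions

### C.1 The upper bound

It suffices to bound the number of maximizers of (2) when every $\nu_j$ has diameter at most $\sqrt6$. Write $\ell_1\ge\ell_2\ge\cdots$ for the eigenvalues of a symmetric matrix.

**Lemma C.1.** *Let $B\subset\mathbb R^r$ be a closed ball, with $r\ge2$. Let $p_n\to p$ uniformly on a complex neighborhood of $B$, where all these functions are holomorphic and real on $B$. Suppose that:*

- *$p\le0$ and $\ell_2(\nabla^2p)\le0$ on $B$;*
- *$\nabla p$ points strictly inward on $\partial B$;*
- *every zero of $p$ in $B$ at which the Hessian has corank at least two is isolated among the real zeros.*

*Then $p$ has finitely many zeros in $B$. Each zero of corank at most one has a neighborhood in which the number of critical points of $p_n$ stays bounded as $n\to\infty$.*

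*Proof.* The zeros of $p$ are interior maximizers. At a zero of corank at most one, choose coordinates $(s,v)\in\mathbb R\times\mathbb R^{r-1}$ in which $\nabla_v^2p$ is invertible. In a fixed small polydisc, and for large $n$, the implicit function theorem solves $\nabla_vp_n=0$ as $v=v_n(s)$. These graphs converge uniformly to the corresponding graph for $p$. Critical points of $p_n$ correspond to zeros of $\chi_n(s)=\partial_sp_n(s,v_n(s))$, and $\chi_n$ converges to the analogous function $\chi$ for $p$.

If $\chi\not\equiv0$, the zero is isolated, and Hurwitz's theorem gives the required bound. If $\chi\equiv0$, the real zero set is locally an analytic arc. We must exclude this second case.

The non-isolated zeros form a compact one-dimensional manifold without boundary. If it is nonempty, it has a component $\Gamma$ diffeomorphic to a circle. Choose a closed tubular neighborhood $V\subset\operatorname{int}B$ of $\Gamma$ containing no other zeros. Choose $\varepsilon>0$ such that $-p\ge3\varepsilon$ on $\partial V\cup\partial B$.

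Adding a small generic linear function to $-p$ gives a Morse function $\phi$ with $|\phi+p|<\varepsilon$ and outward gradient on $\partial B$. The Hessian is unchanged, so all critical points of $\phi$ have index at most one. Let $A=\{\phi\le c\}$ for a regular value $c\in(\varepsilon,2\varepsilon)$. Since $A$ contains $\Gamma$ and misses $\partial V$, the class of $\Gamma$ in the homology group $\mathrm H_1(A)$ is nonzero.

When the gradient points outward, Morse theory builds $B$ from $A$, up to homotopy, by attaching one cell for each critical point outside $A$, of dimension equal to its index (Milnor, 1963; Laudenbach, 2011). Hence $\mathrm H_2(B,A)=0$. The exact sequence $\mathrm H_2(B,A)\to\mathrm H_1(A)\to\mathrm H_1(B)=0$ gives $\mathrm H_1(A)=0$, a contradiction. ∎

**Normalization:** Let $x_0$ maximize $\Psi$, and replace each $\nu_j$ by the centered version of $\nu_j^{x_0}$. This replaces $\Psi$ by $\Psi(x_0+\cdot)-\Psi(x_0)$. We may thus assume that $\Psi\le\Psi(0)=0$, and that each $\nu_j$ is centered and so supported in $\{\|y\|\le\sqrt6\}$. Put
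$$f(x)=\sum_jw_j\nabla\Lambda_{\nu_j}(x),\qquad J(x)=\sum_jw_j\operatorname{Cov}(\nu_j^x),$$
so that $\nabla\Psi=f-x$ and $\nabla^2\Psi=J-I$. At real points,
$$\|f\|\le\sqrt6,\qquad\operatorname{tr}J\le3,\qquad\ell_1(J)+\ell_2(J)\le2.\tag{7}$$
The trace bound follows from $\operatorname{tr}\operatorname{Cov}(Y)=\frac12\mathbb E\|Y-Y'\|^2$, where $Y'$ is an independent copy of $Y$. For the last bound, project onto any plane and use Jung's theorem: a planar set of diameter $\sqrt6$ lies in a disc of radius $\sqrt2$. In particular, $\ell_2(J)\le1$.

The next lemma is a Lyapunov–Schmidt reduction with constants independent of $d$. For $2\le r<d$, write $x=(u,v)\in\mathbb R^r\times\mathbb R^{d-r}$, and let
$$B=\{u\in\mathbb R^r:\|u\|\le3\},\qquad\Omega=\{u\in\mathbb C^r:\|\operatorname{Re}u\|<4,\ \|\operatorname{Im}u\|<\tfrac16\}.$$

**Lemma C.2.** *There are absolute constants $\eta_0,C>0$ with the following property. Suppose $\eta\le\eta_0$ and $\langle e,J(0)e\rangle\le\eta^2$ for all unit vectors $e\perp\mathbb R^r$. Then there is a holomorphic map $v(u)$ on $\Omega$, real at real points and with $\|v\|\le\frac16$, such that $\Phi(u)=\Psi(u,v(u))$ satisfies:*

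*(a) $|\Phi|\le C$ on $\Omega$, $\Phi\le0$ on $B$, and $\langle\nabla\Phi(u),u\rangle\le-1$ on $\partial B$.*

*(b) Distinct maximizers of $\Psi$ project to distinct zeros of $\Phi$ in the interior of $B$.*

*(c) For $u\in B$ and $x=(u,v(u))$, we have $\ell_2(\nabla^2\Phi(u))\le\ell_2(J(x))-1$. Moreover, $\nabla^2\Phi(u)+I$ is within $C\eta^2$ of the leading $r\times r$ block of $J(x)$.*

*Proof.* Let $T=\{x\in\mathbb C^d:\|\operatorname{Re}x\|<5,\ \|\operatorname{Im}x\|<\frac13\}$, and extend inner products bilinearly. For $x\in T$ and $y\in\operatorname{supp}\nu_j$, we have $|\operatorname{Im}\langle x,y\rangle|<1$. So $\int e^{\langle x,y\rangle}d\nu_j$ has real part bounded below by a positive absolute constant. Consequently $\Psi$ is holomorphic and uniformly bounded on $T$, and the complex densities $d\nu_j^x/d\nu_j$ are uniformly bounded.

By Cauchy–Schwarz, $\sum_jw_j\int|\langle y,e\rangle|\,d\nu_j\le\eta$ for complex unit vectors $e\perp\mathbb R^r$. Hence, on $T$, the $v$-component $f_v$ of $f$ and the blocks $J_{uv}$ and $J_{vv}$ have norm $O(\eta)$. For small $\eta_0$ and $u\in\Omega$, the map $v\mapsto f_v(u,v)$ is a $\frac12$-contraction of the complex ball $\|v\|\le\frac16$. Its fixed point $v(u)$ is holomorphic, and real for real $u$.

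Since $\nabla_v\Psi(u,v(u))=0$, we have $\nabla\Phi=f_u-u$, and (a) follows from (7). A maximizer $x$ of $\Psi$ satisfies $x=f(x)$. Thus $\|x\|\le\sqrt6$ and $\|v\|\le\frac16$, so $v=v(u)$. This proves (b).

Implicit differentiation gives $\nabla^2\Phi+I=J_{uu}+J_{uv}(I-J_{vv})^{-1}J_{vu}$, which proves the second claim of (c). For the first, put $\delta=1-\ell_2(J(x))\ge0$. The quadratic form of $\nabla^2\Phi$ at $\xi$ equals that of $\nabla^2\Psi$ at the lift $\tilde\xi=(\xi,v'(u)\xi)$, and $\|\tilde\xi\|\ge\|\xi\|$. If this form exceeded $-\delta\|\xi\|^2$ for all nonzero $\xi$ in a plane, it would exceed $-\delta\|\tilde\xi\|^2$ on the lifted plane. This contradicts $\ell_2(\nabla^2\Psi(x))=-\delta$. ∎

Let $\Delta_\alpha$ be the uniform measure on the vertices of a centered equilateral triangle in $\mathbb R^2$, with side $\sqrt6$ and orientation $\alpha$.

**Lemma C.3.** *Let $\nu_n$ be centered probability measures of diameter at most $\sqrt6$, in arbitrary dimensions. If their projections onto $\mathbb R^2$ have total variance tending to $2$, then $\min_\alpha W_2(\nu_n,\Delta_\alpha)\to0$.*

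*Proof.* A weak limit of the projections is centered, has diameter at most $\sqrt6$, and has variance $2$. By Jung's theorem it lies in a disc of radius $\sqrt2$. The variance forces this disc to be centered at $0$ and the measure to lie on its boundary. Any two support points then subtend an angle of at most $2\pi/3$, and $0$ lies in the convex hull of the support. So the limit is some $\Delta_\alpha$.

If two support points of $\nu_n$ project within $\varepsilon$ of different vertices, their components orthogonal to $\mathbb R^2$ differ by $O(\sqrt\varepsilon)$, by the diameter bound. Passing through another vertex gives the same estimate for points near the same vertex. The remaining mass tends to zero. Hence the total variance orthogonal to $\mathbb R^2$ tends to zero. ∎

**PROOF OF THEOREM 4.1(i).** Suppose that normalized potentials $\Psi_n$, in arbitrary dimensions, have at least $n$ maximizers. We may add zero coordinates, and we pass to subsequences freely. Let $q\le1$ be the limit of $\max_{\|x\|\le5}\ell_2(J_n(x))$.

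In each case below, Lemma C.2 gives functions $\Phi_n$ in a fixed dimension. By Montel's theorem, $\Phi_n\to\Phi$ locally uniformly on $\Omega$. Each $\Phi_n$ has at least $n$ zeros in $B$. These are critical points, and they accumulate only at zeros of $\Phi$. We reach a contradiction by bounding their number near each zero of $\Phi$.

**Case 1: $q<1$.** Diagonalize $J_n(0)$ with decreasing entries. By the trace bound in (7), Lemma C.2 applies with a fixed $r\ge\max(2,3/\eta_0^2)$. The limit satisfies $\ell_2(\nabla^2\Phi)\le q-1<0$, so all its zeros have corank at most one. Lemma C.1 gives the contradiction.

**Case 2: $q=1$.** Choose $\|x_n\|\le5$ with $\ell_2(J_n(x_n))\to1$. Rotate so that the top two eigenvectors of $J_n(x_n)$ span $\mathbb R^2$. The planar variances of the measures $\nu_j^{x_n}$ are at most $2$, and their weighted mean tends to $2$. By Lemma C.3, outside a set of indices of total weight $o(1)$, their centered versions are within $o(1)$ of measures $\Delta_{\alpha_j}$.

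The densities $d\nu_j/d\nu_j^{x_n}$ are uniformly bounded. So the weighted variance of the $\nu_j$ orthogonal to $\mathbb R^2$ also tends to zero, and Lemma C.2 applies with $r=2$ and $\eta\to0$. Let $u_0$ be the limit of the planar components of $x_n$, and let $\pi$ be the limiting weighted law of the $\alpha_j$. Part (c) gives
$$\nabla^2\Phi(u)=\int\operatorname{Cov}(\Delta_\alpha^{u-u_0})\,d\pi(\alpha)-I.\tag{8}$$
For $u\ne u_0$, the tilted triangles have nonzero mean, so (8) has negative trace. Thus only $u_0$ can be a zero of corank two. If $u_0$ is not a zero of $\Phi$ in $B$, Lemma C.1 finishes the proof.

Suppose that $u_0$ is such a zero. For $Y\sim\Delta_\alpha$, the fourth cumulant of $\langle z,Y\rangle$ is $-\frac32\|z\|^4$, for every $\alpha$. The quadratic Taylor term of $\Phi$ at $u_0$ vanishes by (8), and the cubic term then vanishes because $\Phi\le0$. Hence
$$\Phi(u_0+z)=-\|z\|^4/16+O(\|z\|^5).$$
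In particular $u_0$ is isolated, and Lemma C.1 handles all other zeros of $\Phi$.

It remains to count the zeros of $\Phi_n$ in a small fixed neighborhood of $u_0$. If there are any, choose one, $u_n$. Then $u_n\to u_0$, and
$$\Phi_n(u_n+z)=a_n(z)+b_n(z)+c_n(z)+O(\|z\|^5)$$
uniformly in $n$. Here $a_n,b_n,c_n$ are homogeneous of degrees $2,3,4$, with $a_n,b_n\to0$ and $c_n\to-\|z\|^4/16$. Put $\delta_n=\max(\|a_n\|^{1/2},\|b_n\|)$, using supremum norms on the unit circle. On a fixed small disc, for large $n$,
$$\Phi_n(u_n+z)\le\delta_n^2\|z\|^2+\delta_n\|z\|^3-\|z\|^4/32.$$
All the zeros in question therefore lie within $O(\delta_n)$ of $u_n$. If $\delta_n=0$, there is only one. Otherwise, along a subsequence,
$$p_n(z):=\delta_n^{-4}\Phi_n(u_n+\delta_nz)\ \longrightarrow\ p(z)=a(z)+b(z)-(z_1^2+z_2^2)^2/16$$
locally uniformly on $\mathbb C^2$, with $(a,b)\ne(0,0)$.

On $\mathbb R^2$ we have $p\le0$ and $\ell_2(\nabla^2p)\le0$, and $\nabla p$ points inward on large circles. If the Hessian of $p$ vanished at a real zero $z_0$, the cubic term there would vanish too, giving $p=-\|z-z_0\|^4/16$. Since $p(0)=0$, this would force $z_0=0$ and $a=b=0$. So every real zero of $p$ has corank at most one. Lemma C.1, applied on a large disc, bounds the number of zeros of $p_n$ there. This is the desired contradiction. ∎

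### C.2 The lower bound

For $i=0,1,2$, let $E_i(t)=\sum_{k\ge0}t^{3k+i}/(3k+i)!$. We need a classical fact about generalized Euler numbers, and include a short proof.

**Lemma C.4.** *For $i=1,2$ and every $k\ge0$, the coefficient of $t^{3k+i}$ in $E_i/E_0$ is nonzero.*

*Proof.* Put $U(t)=-(E_1/E_0)(-t)$ and $V(t)=(E_2/E_0)(-t)$. Then $U'=1+UV$, $V'=U+V^2$ and $U(0)=V(0)=0$. By induction, all their coefficients are nonnegative, and those of $t^{3k+1}$ in $U$ and of $t^{3k+2}$ in $V$ are positive. ∎

**PROOF OF THEOREM 4.1(ii).** Barycenters lie in the convex hull of the inputs, so we may take $d=2$. Identify the plane with $\mathbb C$, and put $n=3m$ and $\zeta=e^{2\pi i/n}$. For $1\le j\le m$, let $\nu_j$ be uniform on $\{R\zeta^j,R\zeta^{j+m},R\zeta^{j+2m}\}$. We take $R>\sqrt2$ sufficiently close to $\sqrt2$, depending on $m$ and $\beta$. Since $\beta>3$, the diameter $\sqrt3R$ is then at most $D$. In the variable $z=Rx=re^{i\theta}$,
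$$\Psi=A(z)-\frac{r^2}{2R^2},\qquad A(z)=\frac1m\sum_{j=1}^m\log\Big(\frac13\sum_{k=0}^2e^{\langle z,\zeta^{j+km}\rangle}\Big).$$
Let $S$ be the set of maximizers in this variable.

*Step 1: the maximizers are small and nonzero.* By the arithmetic–geometric mean inequality, $e^{A(z)}\le\frac1n\sum_le^{\langle z,\zeta^l\rangle}$. Since $n\ge6$, the moments of the regular $n$-gon up to order five are those of the circle. The higher moments of its one-dimensional projections are at most $3/8$ in absolute value. Hence for $0<r<4$,
$$e^{A(z)}\le1+\frac{r^2}4+\frac{r^4}{64}+\frac38\cdot\frac73\cdot\frac{r^6}{720}<e^{r^2/4}.$$
For $r\ge4$ we have $A(z)<r\le r^2/4$. So at $R=\sqrt2$ the unique maximizer is $0$. Since $A\le r$, the maximizers stay bounded, and they tend to $0$ as $R\downarrow\sqrt2$. On the other hand, $A=r^2/4+O(r^3)$, so $0\notin S$ when $R>\sqrt2$.

*Step 2: $S$ is finite.* Expand $A=\sum c_{ab}z^a\bar z^b$ near $0$. It is invariant under conjugation and under multiplication by $\zeta$. Therefore
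$$A=\sum_{l\ge0}A_l(r)\cos(ln\theta),\qquad A_1(r)=2c_{n0}r^n+O(r^{n+2}),\qquad|A_l(r)|\le C(Cr)^{ln}.$$
Formally setting $\bar z=0$ shows that $c_{n0}$ is $2^{-n}$ times the coefficient of $t^n$ in $\log E_0$. Since $(\log E_0)'=E_2/E_0$, Lemma C.4 gives $c_{n0}\ne0$. Using $|\sin(ln\theta)|\le l|\sin(n\theta)|$, we obtain
$$\partial_\theta A=-n\sin(n\theta)\big(2c_{n0}r^n+O(r^{n+2})\big).$$
By Step 1, $S$ thus lies on the finitely many lines where $\sin(n\theta)=0$. On each of them $\Psi$ is analytic and tends to $-\infty$, so $S$ is finite.

*Step 3: the constraints have full rank.* Let $p_l(z)$ be the mass at $R\zeta^l$ of the tilted measure $\nu_j^x$ whose support contains this point. Then $p_l(z)=p_0(\zeta^{-l}z)$, where
$$p_0(z)=\frac{e^{\langle z,1\rangle}}{\sum_{k=0}^2e^{\langle z,\zeta^{km}\rangle}}=\sum_{a,b\ge0}d_{ab}z^a\bar z^b.$$
Here $d_{k0}$ is $2^{-k}$ times the coefficient of $t^k$ in $\frac13(1+E_1/E_0+E_2/E_0)$. By Lemma C.4, it is nonzero when $k=0$ or $3\nmid k$.

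Fix $z\in S$. Its whole orbit $\{\zeta^sz\}$ lies in $S$. The matrix $(p_l(\zeta^sz))_{l,s}$ is real and circulant, with eigenvalues
$$n\sum_{a-b\equiv k\ (\mathrm{mod}\ n)}d_{ab}z^a\bar z^b,\qquad k\in\mathbb Z/n\mathbb Z.$$
For $0\le k<n/2$ this equals $nd_{k0}z^k+O(r^{k+1})$, and the eigenvalue for $-k$ is its conjugate. Each of the $2m$ residues not divisible by $3$ has a representative with $|k|<n/2$. For small $r$, these residues and $k=0$ give $2m+1$ nonzero eigenvalues. Hence the finite set $p(S)\subset\mathbb R^n$, where $p=(p_l)_l$, has affine dimension at least $2m$.

*Step 4: the input measures.* The convex hulls of subsets of $p(S)$ with at most $2m$ points are finite in number, and each has dimension at most $2m-1$. They cannot cover the convex hull of $p(S)$. Choose a probability measure $H$ on the maximizers such that $\int p(Rx)\,dH(x)$ lies in none of them, and put $Q_j=\int\nu_j^x\,dH(x)$.

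By Lemma 2.1, every barycenter of the $Q_j$ is supported on the maximizers and gives the same integral of $p$. It therefore has at least $2m+1$ atoms. ∎
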